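\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Definition}{\textbf{Definition}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}
\title{The Capacity of Distributed Attribute-based Private Access Control with a Dishonest User and Unrestricted Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed attribute-based private access control (DAPAC) lets a user retrieve the message assigned to his $N$ attributes from $N$ replicated servers, each of which verifies one attribute and must not learn the others. The known DAPAC schemes protect the remaining messages from a user who forms his queries as prescribed. We require perfect data secrecy for \emph{arbitrary} queries, together with attribute privacy against any $T$ colluding servers. We consider one-round schemes with semi-honest servers that share common randomness.

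When the servers are unrestricted, meaning that they may compute their answers from the entire database, we determine the capacity for all parameters. It is $\frac1N$ for $1\le T\le N-2$ and $\frac{2}{3N}$ for $T=N-1$, whatever the number $K\ge2$ of values per attribute. We also determine the whole region of per-server download costs. In the original formulation, $T=1$ and a server may use only the messages that match the attribute it has verified. In that case we show that the capacity against a dishonest user lies between $\frac{1}{N+2K-2}$ and $\frac{1}{N+K-1}$. In particular, the known rate $\frac1{2K}$ is unattainable there once $N>K+1$.
\end{abstract}

\section{Introduction}
Eligibility for a record often depends on several facts that are certified by different organizations. A document may be meant for people with a given employer, a given diagnosis and a given immigration status. Each organization can check its own fact, but the reader may not want any of them to see all three. Jafarpisheh, Mirmohseni and Maddah-Ali~\cite{JMM} formalized this task as distributed attribute-based private access control (DAPAC). There are $N$ servers, $N$ attributes with $K$ values each, and one message for every attribute vector. They defined the capacity as the largest ratio of message size to download, and achieved the rate $\frac1{2K}$.

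An access control system has to withstand users who try to read what is not theirs. In DAPAC such attempts are hard to stop, because privacy prevents a server from knowing which message is requested. Suppose that a user differs from the rightful reader of a message only in attribute $N$. He can send that reader's queries to Servers $1,\dots,N-1$, and none of them can notice. In the scheme of~\cite{JMM}, each pair of servers delivers one of the $\binom N2$ chunks of the message. So this user obtains a fraction $1-\frac2N$ of a message to which he has no right. The secrecy constraint~\cite[Eq.~(8)]{JMM} is written for such mismatched queries, but the proof there sets them aside on the grounds that they cost the user part of his own message.

In this paper we ask for the capacity when no choice of queries may reveal anything beyond the user's own message.

\textbf{\textit{Related Works}:} Multi-authority attribute-based encryption~\cite{Chase} and oblivious transfer with access control~\cite{CDN} address related goals under computational assumptions. In function secret sharing, servers can test that a shared query is well formed~\cite{BGI} or authorized~\cite{SBYP} by exchanging messages with each other. DAPAC servers do not communicate during retrieval.

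The closest works to~\cite{JMM} are those of Meel and Ulukus~\cite{MU1,MU2}. They add a central server that verifies non-sensitive attributes, achieve the rate $\frac1{K+1}$, and study how the download is divided among the servers. Their secrecy constraint concerns the prescribed queries. The results of~\cite{JMM,MU1,MU2} are achievability results for non-colluding servers. We know of no published converse for DAPAC.

DAPAC is related to private information retrieval (PIR)~\cite{CGKS} and to symmetric PIR, whose capacity for an honest user is known with and without collusion~\cite{SJ,WS}. Gertner, Ishai, Kushilevitz and Malkin~\cite{GIKM} introduced conditional disclosure of secrets (CDS) to protect symmetric PIR from a dishonest user. All our schemes for checking queries use their idea of adding noise that cancels only when a condition holds. Applebaum and Arkis~\cite{AA} gave a multi-party CDS protocol for every predicate in which each party sends at most four bits per bit of a very long secret. Using it to release a pad on an additive PIR scheme would give the rate $\frac1{5N}$ with unrestricted servers. Thus known tools reach the right order in that model, and the question is the exact limit. Li and Sun~\cite{LS} characterized the two-party CDS instances of capacity $\frac12$. Our bound on a single answer is the usual CDS bound, and our bound on a pair of answers is related to their arguments along paths. We also use ramp and packed secret sharing~\cite{BM,FY} and, for restricted servers, the multiplication of polynomial shares~\cite{BGW}.

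\textbf{\textit{Our Contribution}:} We require secrecy for all queries and allow any $T$ servers to collude. The model of~\cite{JMM} also lets each server use only the messages that match its verified attribute, although it stores all of them. Once secrecy holds for all queries, this restriction is not needed to protect the data from the user. Our main result drops it, and we treat restricted servers separately.

For unrestricted servers we find the capacity and the download region for every $N$, $K$ and $T$. Each server must send at least one message length. If $T\le N-2$, this also suffices as the messages grow long. So a coalition of all but two servers costs no more than a single curious server. If $T=N-1$, every two servers must together send at least three message lengths, and there is no further constraint. For restricted non-colluding servers we find the capacity within a factor of two.

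The main difficulty is to check the queries with no extra download when half or more of the servers collude, since local multiplication of polynomial shares needs $T<N/2$. In our scheme for $T\le N-2$, the answers are divided into blocks, and each block reveals a single linear form whose coefficients depend on the user's true attributes. Any attempt to involve another message leaves noise in this form. The noise is multiplied by a nonzero polynomial of degree at most two in the block index. Hence at most two blocks are exposed, and a ramp code makes two blocks useless.

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results. The schemes are described in Section~\ref{sec:alg}, and all proofs are in Section~\ref{sec:proofs}.

\section{System Model}\label{sec:model}
Let $N\ge2$, $K\ge2$ and $1\le T\le N-1$, and put $M=K^N$. For every $\bu\in[K]^N$ there is a message $W^{\bu}\in\F^L$, where $\F$ is a finite field. The messages are independent and uniform, and entropy is measured in symbols of $\F$. Every server stores the database $\cW=(W^{\bu})_{\bu}$ and a finite random variable $\cC$, the common randomness. It is independent of $\cW$, unknown to the user, and used for one retrieval only. The servers follow the protocol and do not collude with the user.

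A user with attribute vector $\bv=(v_1,\dots,v_N)$ proves $v_n$ to Server $n$ and cannot prove any other value. He sends that server one query $q_n$ from a finite set $\mathcal Q_n$, and receives
\begin{equation}
A_n(v_n,q_n)=\varphi_n(v_n,q_n,\cW,\cC),
\end{equation}
where $\varphi_n$ is an arbitrary function. We call such servers \emph{unrestricted}. They are \emph{restricted} if $A_n(v_n,q_n)$ may depend on $\cW$ only through $\{W^{\bu}:u_n=v_n\}$, as in~\cite[Eq.~(6)]{JMM}.

An honest user draws random queries $Q^{\bv}=(Q_1^{\bv},\dots,Q_N^{\bv})$, independently of $(\cW,\cC)$. We write $A_n^{\bv}=A_n(v_n,Q_n^{\bv})$. The tuple of these answers is $A^{\bv}$, and $A^{\bv}_{-n}$ is the tuple without its $n$-th entry. An $(N,K,T)$ scheme must meet three constraints.

\textbf{Access control}: (i) An honest user decodes his message. For every $\bv$,
\begin{equation}\label{eq:correct}
[\textit{Correctness}]\quad H(W^{\bv}\mid A^{\bv},Q^{\bv})=0.
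\end{equation}

(ii) No user learns anything else. For every $\bv$ and \emph{every} $(q_1,\dots,q_N)\in\mathcal Q_1\times\dots\times\mathcal Q_N$,
\begin{equation}\label{eq:secrecy}
[\textit{Data Secrecy}]\quad I\big(\cW\setminus W^{\bv};A_1(v_1,q_1),\dots,A_N(v_N,q_N)\mid W^{\bv}\big)=0.
\end{equation}
Equivalently, the distribution of the answers given $\cW=w$ depends on $w$ only through $w^{\bv}$.

\textbf{Privacy}: (iii) For every $\mathcal S\subset[N]$ with $|\mathcal S|\le T$, and all $\bv,\bv'$ that agree on $\mathcal S$,
\begin{equation}\label{eq:privacy}
[\textit{Privacy}]\quad (Q_n^{\bv})_{n\in\mathcal S}\ \text{and}\ (Q_n^{\bv'})_{n\in\mathcal S}\ \text{have the same distribution}.
\end{equation}

Constraint \eqref{eq:secrecy} also covers a user who visits the servers one at a time and adapts his queries to earlier answers. To see this, fix his private randomness. A transcript $(q,a)$ that is consistent with his strategy has probability $\Pr[A_n(v_n,q_n)=a_n\text{ for all }n\mid\cW=w]$, which depends only on $w^{\bv}$.

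Let $D_n=\max_{\bv}H(A_n^{\bv})$ and $D=\sum_nD_n$. By \eqref{eq:privacy}, $H(A_n^{\bv})$ depends on $\bv$ only through $v_n$, so $D$ is the worst-case total download. As in~\cite{JMM}, the rate is $L/D$ and upload is not counted.

\begin{Definition}
The capacity $C$ is the supremum of $L/D$ over all $(N,K,T)$ schemes with unrestricted servers, for all $\F$ and $L$. The download region $\mathcal D$ is the closure of the set of $(d_1,\dots,d_N)$ for which some such scheme has $D_n\le d_nL$ for all $n$. The capacity with restricted servers is denoted by $C_{\mathsf{res}}$.
\end{Definition}

\section{Main Results}\label{sec:results}
Theorem~\ref{thm:main} is our main result. Theorem~\ref{thm:rand} concerns common randomness, and Theorem~\ref{thm:res} concerns restricted servers. None of the converses assumes linearity.

\begin{Theorem}\label{thm:main}
Let $N\ge2$ and $K\ge2$, and let the servers be unrestricted.

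(i) If $1\le T\le N-2$, then
\begin{equation}
\mathcal D=\{d: d_n\ge1\text{ for all }n\},\qquad C=\frac1N .
\end{equation}

(ii) If $T=N-1$, then
\begin{equation}
\mathcal D=\{d: d_n\ge1\text{ and }d_n+d_m\ge3\text{ for all }n\ne m\},\qquad C=\frac2{3N}.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Achievability uses the three schemes of Section~\ref{sec:alg}. Their analysis and the converse are in Subsection~\ref{sec:proof1}.
\end{IEEEproof}

\begin{Remark}
Short messages suffice over a large enough prime field. In (ii), the capacity is attained with $L=2$ and three symbols per server. In (i), each server sends $L+2$ symbols, for any $L$. Each query has at most $3M$ symbols.
\end{Remark}

\begin{Remark}
Correctness and secrecy hold for every value of the database. So the schemes implement any access policy: let $W^{\bu}$ be the file that the policy assigns to $\bu$, or zero if it assigns none. The download does not depend on the policy or on $K$.
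\end{Remark}

\begin{Remark}
For $T\ge N/2$, the rate $\frac1N$ cannot be approached by simply adding up the answers. Suppose that each answer lies in $\F^\ell$ and that the user decodes from their sum. Divide the servers into two groups of size at most $T$, and let each group return the sum of its answers. This is a two-server scheme, so Lemma~\ref{lem:pair} below gives $\ell\ge3L/2$. Our scheme for (i) avoids this bound by combining the answers with coefficients that depend on $\bv$.
\end{Remark}

\begin{Theorem}\label{thm:rand}
Every $(N,K,T)$ scheme has $H(\cC)\ge(N-1)L$. If $T\le N-2$ and the servers are unrestricted, then for every $L$ there is a scheme with
\begin{equation}
D\le N(L+6M),\qquad H(\cC)=N(L+6M)+6M^2 .
\end{equation}
\end{Theorem}

Thus, as $L\to\infty$, the capacity $\frac1N$ is approached with $H(\cC)/L\to N$. For comparison, the scheme of~\cite{JMM} uses $H(\cC)/L=K^2$.

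\begin{Theorem}\label{thm:res}
For $N\ge2$, $K\ge2$, $T=1$ and restricted servers,
\begin{equation}
\frac1{N+2K-2}\le C_{\mathsf{res}}\le\frac1{N+K-1}.
\end{equation}
The upper bound is attained when $N=2$.
\end{Theorem}

\begin{Remark}
The dependence of the rate on $K$ is therefore caused by the restriction on the servers, while secrecy against a dishonest user forces a dependence on $N$. We do not determine $C_{\mathsf{res}}$ exactly for $N\ge3$.
\end{Remark}

\section{Achievable Algorithms}\label{sec:alg}
We begin with the smallest system, which shows both an attack and its remedy.

\textit{\textbf{Motivating Example:}} Let $N=K=2$ and $T=1$, and let the user have attributes $(1,2)$. As a first attempt, the servers replace $W^{ij}$ by $W^{ij}+S_{1,i}+S_{2,j}$, with independent uniform pads $S_{n,k}$. The user splits a $2\times2$ coefficient matrix $x$ into two additive shares. Server $n$ returns the combination of padded messages given by its share and subtracts $S_{n,v_n}$. The answers are further masked so that only their sum is visible.

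The pads cancel exactly when $x$ has row sums $(1,0)$ and column sums $(0,1)$, that is, when
\begin{equation}
x=\begin{pmatrix}\theta&1-\theta\\-\theta&\theta\end{pmatrix}\quad\text{for some }\theta\in\F .
\end{equation}
The honest choice is $\theta=0$. The choice $\theta=1$ reveals $W^{11}-W^{21}+W^{22}$, so the first attempt is insecure.

However, every $\theta\ne0$ involves at least three messages. Let each message have two symbols, embed it in $\F^3$, and add its own noise along its own direction. Choose the directions so that any three are linearly independent. One message can be recovered by projecting along its direction, while a combination of three or more is uniform on $\F^3$. The rate is $\frac26=\frac2{3N}$.

For the general schemes, let $\F=\F_p$ with a prime $p>M$. Define
\begin{equation}
c_1(k)=k,\qquad c_n(k)=(k-1)K^{n-1}\ \ (n\ge2),\qquad a_{\bu}=\sum_{n=1}^Nc_n(u_n).
\end{equation}
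The labels $a_{\bu}$ run through $1,\dots,M$, so they are distinct and nonzero in $\F$. Server $n$ knows the summand $c_n(v_n)$ of the user's label $a_{\bv}$. Put $\delta_{\bu}=\ind{\bu=\bv}$. \emph{Additive shares} of a value are a uniformly random tuple with that sum. All random choices below use fresh randomness.

\subsection{Scheme A: $T=N-1$, downloads $(\frac32,\dots,\frac32)$}
\textbf{Initialization.} Let $L=2$. The servers share uniform $R^{\bu}\in\F$ for all $\bu$, uniform $S_{n,k}\in\F^3$ for all $n,k$, and additive shares $Z_1,\dots,Z_N$ of $0\in\F^3$. They compute
\begin{equation}
\widehat W^{\bu}=(0,W_1^{\bu},W_2^{\bu})+R^{\bu}(1,a_{\bu},a_{\bu}^2)+\sum_{n=1}^NS_{n,u_n}.
\end{equation}

\textbf{User side.} For each $\bu$, draw additive shares $x_1^{\bu},\dots,x_N^{\bu}$ of $\delta_{\bu}$. Send $(x_n^{\bu})_{\bu}$ to Server $n$.

\textbf{Server side.} Server $n$ returns
\begin{equation}
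A_n=\sum_{\bu}x_n^{\bu}\widehat W^{\bu}-S_{n,v_n}+Z_n .
\end{equation}

\subsection{Scheme B: $T\le N-2$, downloads approaching $(1,\dots,1)$}
Schemes B and C use a ramp code~\cite{BM} with a parameter $e$. Take $p>L+e$ as well. With uniform symbols $E_j^{\bu}$ from $\cC$, the servers form
\begin{equation}\label{eq:ramp}
f^{\bu}(t)=\sum_{j=0}^{e-1}E_j^{\bu}t^j+\sum_{i=1}^LW_i^{\bu}t^{e+i-1}.
\end{equation}
The values of $f^{\bu}$ at $t=1,\dots,L+e$ determine $W^{\bu}$. Any $e$ of these values are uniform and independent, whatever $W^{\bu}$ is. The answers contain one block for each $t\in[L+e]$.

For $\xi\in\F^N$, let
\begin{equation}
\sigma_0(\xi)=\sum_n\xi_n,\qquad \sigma_1(\xi)=\sum_nn\,\xi_n,\qquad \sigma(\xi)=(\sigma_0(\xi),\sigma_1(\xi)).
\end{equation}
A uniform vector with a given value of $\sigma$ is a packed sharing~\cite{FY} of two symbols. Put $b_{\bv}=\sum_nn\,c_n(v_n)$ and $o=(-1,1,0,\dots,0)$, so that $\sigma(o)=(0,1)$.

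\textbf{Initialization.} Let $e=2$. For each block $t$, the servers share uniform symbols $S_t$, $(R_t^{\bu})_{\bu}$ and $(\bar R_t^{\bu})_{\bu}$, and a uniform vector $(Z_{1,t},\dots,Z_{N,t})\in\ker\sigma$.

\textbf{User side.} For each $\bu$, draw $x^{\bu},y^{\bu}\in\F^N$ uniformly subject to
\begin{equation}\label{eq:Bxy}
\sigma(x^{\bu})=\delta_{\bu}\cdot(0,1),\qquad\sigma(y^{\bu})=\delta_{\bu}\cdot(a_{\bv},b_{\bv}).
\end{equation}
Define $h^{\bu}\in\F^N$ by
\begin{equation}\label{eq:h}
h_n^{\bu}=n\,a_{\bu}x_n^{\bu}-y_n^{\bu},
\end{equation}
and draw $z^{\bu}\in\F^N$ uniformly subject to
\begin{equation}\label{eq:Bz}
\sigma(z^{\bu})=\sigma_1(h^{\bu})\cdot(a_{\bv},b_{\bv}).
\end{equation}
Send $(x_n^{\bu},y_n^{\bu},z_n^{\bu})_{\bu}$ to Server $n$.

\textbf{Server side.} Server $n$ computes $h_n^{\bu}$ itself from \eqref{eq:h}. In block $t$ it returns
\begin{align}
A_{n,t}={}&\sum_{\bu}x_n^{\bu}f^{\bu}(t)+\sum_{\bu}\Big[(tx_n^{\bu}+y_n^{\bu})R_t^{\bu}+(th_n^{\bu}+z_n^{\bu})\bar R_t^{\bu}\Big]\nonumber\\
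&+\big(c_n(v_n)+t\,o_n\big)S_t+Z_{n,t}.\label{eq:Bans}
\end{align}

\subsection{Scheme C: $T=N-1$, downloads approaching $(1,2,\dots,2)$}
This scheme is needed only for the download region. Write $\bu=(k,\omega)$ with $\omega=(u_2,\dots,u_N)$, and $\bv=(v_1,\nu)$. The values $\gamma_\omega=\sum_{n\ge2}c_n(u_n)$ are distinct for distinct $\omega$. Put $\lambda_{1,t}=v_1$, and $\lambda_{n,t}=t\,c_n(v_n)$ for $n\ge2$. Their sum is $\lambda_t=v_1+t\gamma_\nu$.

\textbf{Initialization.} Let $e=1$. For each block $t$, the servers share uniform symbols $S_t$, $(R_t^{\bu})_{\bu}$ and $(\bar R_t^\omega)_\omega$. They also share two sets of additive shares of zero, $Z_{1,t},\dots,Z_{N,t}$ and $Z'_{2,t},\dots,Z'_{N,t}$.

\textbf{User side.} For each $\bu$, draw additive shares $x_1^{\bu},\dots,x_N^{\bu}$ of $\delta_{\bu}$, and then additive shares $z_1^{\bu},\dots,z_N^{\bu}$ of $\gamma_\nu\sum_{n\ge2}x_n^{\bu}$. For each $\omega$, draw additive shares $y_2^\omega,\dots,y_N^\omega$ of $\ind{\omega=\nu}$. Send each server its shares.

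\textbf{Server side.} Server $1$ sets $y_1^\omega=0$. In block $t$, every Server $n$ returns
\begin{align}
P_{n,t}={}&\sum_{\bu}x_n^{\bu}f^{\bu}(t)+\sum_{\bu}\Big[\big(u_1-\ind{n=1}v_1\big)x_n^{\bu}+tz_n^{\bu}\Big]R_t^{\bu}\nonumber\\
&+\sum_\omega\Big[\sum_{k=1}^Kk\,x_n^{(k,\omega)}+t\gamma_\omega y_n^\omega\Big]\bar R_t^\omega+\lambda_{n,t}S_t+Z_{n,t}.
\end{align}
Every Server $n\ge2$ also returns
\begin{equation}
B_{n,t}=\sum_{\bu}x_n^{\bu}R_t^{\bu}+\sum_\omega y_n^\omega\bar R_t^\omega+\ind{n=2}S_t+Z'_{n,t}.
\end{equation}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
1) \textbf{Converse:} The next two lemmas give the inequalities of the theorem.

\begin{Lemma}\label{lem:single}
In every scheme, for all $\bv$ and $n$, we have $I(\cW;A_{-n}^{\bv}\mid Q^{\bv})=0$ and
\begin{equation}\label{eq:single}
D_n\ge H(A_n^{\bv}\mid A_{-n}^{\bv},Q^{\bv})=L+H(A_n^{\bv}\mid A_{-n}^{\bv},W^{\bv},Q^{\bv})\ge L.
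\end{equation}
\end{Lemma}
\begin{IEEEproof}
Fix the queries, and let $\bv'\ne\bv$ differ from $\bv$ only in coordinate $n$. The other $N-1$ servers give the same answers to users $\bv$ and $\bv'$. By \eqref{eq:secrecy}, the distribution of those answers given $\cW=w$ is a function of $w^{\bv}$ alone, and also of $w^{\bv'}$ alone. Hence it does not depend on $w$, which is the first claim. Together with \eqref{eq:correct}, this gives $I(W^{\bv};A_n^{\bv}\mid A_{-n}^{\bv},Q^{\bv})=L$, and \eqref{eq:single} follows.
\end{IEEEproof}

\begin{Lemma}\label{lem:pair}
If $T=N-1$, then $D_n+D_m\ge3L$ for all $n\ne m$.
\end{Lemma}
\begin{IEEEproof}
We may take $n=1$ and $m=2$. Fix $v_3,\dots,v_N$, and abbreviate $(i,j,v_3,\dots,v_N)$ by $ij$. Let $q=(q_1,\dots,q_N)$ be in the support of $Q^{21}$. By privacy against $[N]\setminus\{1\}$, there is $q_1'$ such that $(q_1',q_2,q_3,\dots,q_N)$ is in the support of $Q^{11}$. By privacy against $[N]\setminus\{2\}$, there is $q_2'$ such that $(q_1,q_2',q_3,\dots,q_N)$ is in the support of $Q^{22}$. Put
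\begin{equation}
X=\big(A_1(1,q_1'),A_2(2,q_2'),A_3(v_3,q_3),\dots,A_N(v_N,q_N)\big).
\end{equation}
A user with attributes $12$ can obtain $X$. So $X$ is independent of $(W^{11},W^{21},W^{22})$, by \eqref{eq:secrecy}. On the other hand, $X$, $A_1(2,q_1)$ and $A_2(1,q_2)$ together contain all answers to the three honest query tuples. By \eqref{eq:correct} they determine the three messages. Therefore
\begin{equation}
3L=H(W^{11},W^{21},W^{22}\mid X)\le H\big(A_1(2,q_1)\big)+H\big(A_2(1,q_2)\big).
\end{equation}
Averaging over $q$ gives $3L\le H(A_1^{21}\mid Q_1^{21})+H(A_2^{21}\mid Q_2^{21})\le D_1+D_2$.
\end{IEEEproof}

2) \textbf{Analysis of Scheme A:} For arbitrary queries, put $x^{\bu}=\sum_nx_n^{\bu}$ and $m_{n,k}=\sum_{\bu:u_n=k}x^{\bu}$. The sum of the answers is
\begin{equation}\label{eq:Asum}
Y=\sum_{\bu}x^{\bu}\Big[(0,W_1^{\bu},W_2^{\bu})+R^{\bu}(1,a_{\bu},a_{\bu}^2)\Big]+\sum_{n,k}\big(m_{n,k}-\ind{k=v_n}\big)S_{n,k}.
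\end{equation}

\textbf{Correctness:} For an honest user, $Y=(R^{\bv},\,W_1^{\bv}+a_{\bv}R^{\bv},\,W_2^{\bv}+a_{\bv}^2R^{\bv})$, which determines $W^{\bv}$.

\textbf{Data Secrecy:} Fix the queries and the database. Because of the $Z_n$, the answers are uniform among the tuples with sum $Y$. So it suffices to consider $Y$. There are three cases.

(i) If $m_{n,k}\ne\ind{k=v_n}$ for some $n,k$, then $S_{n,k}$ makes $Y$ uniform.

(ii) If $x^{\bu}\ne0$ for at least three vectors $\bu$, then three of the directions $(1,a_{\bu},a_{\bu}^2)$ appear with independent uniform coefficients. They form an invertible Vandermonde matrix, so $Y$ is uniform.

(iii) Otherwise, $m_{n,k}=\ind{k=v_n}$ for all $n,k$, and the support of $x$ has one or two elements. Suppose it has two, $\bu$ and $\bu'$, and choose $n$ with $u_n\ne u_n'$. Then $m_{n,u_n}$ and $m_{n,u_n'}$ are both nonzero, a contradiction. So the support has one element, and the values $m_{n,k}$ show that it is $\bv$. Thus $Y$ involves no message other than $W^{\bv}$.

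\textbf{Privacy:} Any $N-1$ honest queries are independent and uniform.

3) \textbf{A lemma for Schemes B and C:} The following lemma reduces secrecy to a statement about polynomials.

\begin{Lemma}\label{lem:block}
Let $f^{\bu}$ be as in \eqref{eq:ramp}. For $t\in[L+e]$, consider the vectors
\begin{equation}\label{eq:block}
Y_t=\sum_{\bu}\mu^{\bu}f^{\bu}(t)+\sum_ig_i(t)R_{t,i}+U_t .
\end{equation}
Here $\mu^{\bu}$ and $g_i(t)$ are fixed vectors, $R_{t,i}$ is uniform on $\F$, and $U_t$ is uniform on the kernel of a nonzero linear form $\Delta_t$. All $R_{t,i}$ and $U_t$ are independent of each other, of $\cW$ and of the $E_j^{\bu}$. Suppose that $\Delta_t(g_i(t))=\pi_i(t)$ for polynomials $\pi_i$ of degree at most $e$.

(a) If some $\pi_i$ is not the zero polynomial, then $(Y_t)_t$ is independent of $\cW$.

(b) If $\Delta_t(\mu^{\bu})=0$ for all $t$ and all $\bu\ne\bv$, then the distribution of $(Y_t)_t$ given $\cW=w$ depends only on $w^{\bv}$.
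\end{Lemma}
\begin{IEEEproof}
Fix $\cW=w$. Given the symbols
\begin{equation}
\Delta_t(Y_t)=\sum_{\bu}\Delta_t(\mu^{\bu})f^{\bu}(t)+\sum_i\pi_i(t)R_{t,i},\qquad t\in[L+e],
\end{equation}
the vectors $Y_t$ are independent and uniform on the corresponding cosets of $\ker\Delta_t$. So it suffices to consider these symbols, and (b) follows at once.

For (a), let $\Theta$ be the set of roots of a nonzero $\pi_i$ in $[L+e]$. Then $|\Theta|\le e$. Each $R_{t,i}$ occurs in only one block. Hence the symbols with $t\notin\Theta$ are uniform, and independent of each other and of the symbols with $t\in\Theta$. The latter involve the database only through $(f^{\bu}(t))_{\bu,\,t\in\Theta}$, and this array is uniform for every $w$.
\end{IEEEproof}

4) \textbf{Analysis of Scheme B:} Fix $\bv$ and arbitrary queries. Let $Y_t=(A_{1,t},\dots,A_{N,t})$, and define
\begin{equation}
\Delta_t(\xi)=a_{\bv}\sigma_1(\xi)-(b_{\bv}+t)\sigma_0(\xi).
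\end{equation}
This form is nonzero, since $a_{\bv}\ne0$ and $\sigma$ is onto $\F^2$. It vanishes on every vector whose image under $\sigma$ is a multiple of $(a_{\bv},b_{\bv}+t)$.

The vector that multiplies $S_t$ in \eqref{eq:Bans} does not depend on the queries, and its image under $\sigma$ is $(a_{\bv},b_{\bv}+t)$. So it lies in $\ker\Delta_t$ but not in $\ker\sigma$. These kernels have dimensions $N-1$ and $N-2$. Hence the last two terms of \eqref{eq:Bans} form a uniform vector of $\ker\Delta_t$, and $Y_t$ has the form \eqref{eq:block} with $\mu^{\bu}=x^{\bu}$. For each $\bu$ there are two polynomials, of degree at most $e=2$:
\begin{align}
\pi^{\bu}(t)&=\Delta_t(tx^{\bu}+y^{\bu})\nonumber\\
&=-\sigma_0(x^{\bu})t^2+\big[a_{\bv}\sigma_1(x^{\bu})-b_{\bv}\sigma_0(x^{\bu})-\sigma_0(y^{\bu})\big]t+\Delta_0(y^{\bu}),\label{eq:pi}\\
\bar\pi^{\bu}(t)&=\Delta_t(th^{\bu}+z^{\bu})\nonumber\\
&=-\sigma_0(h^{\bu})t^2+\big[a_{\bv}\sigma_1(h^{\bu})-b_{\bv}\sigma_0(h^{\bu})-\sigma_0(z^{\bu})\big]t+\Delta_0(z^{\bu}).\label{eq:pibar}
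\end{align}
Since the servers compute $h^{\bu}$ themselves, all queries satisfy
\begin{equation}\label{eq:link}
\sigma_0(h^{\bu})=a_{\bu}\sigma_1(x^{\bu})-\sigma_0(y^{\bu}).
\end{equation}

\textbf{Correctness:} For an honest user, \eqref{eq:Bxy} and \eqref{eq:link} give $\sigma_0(h^{\bu})=(a_{\bu}-a_{\bv})\delta_{\bu}=0$. With \eqref{eq:Bz}, we get
\begin{equation}
\sigma(tx^{\bu}+y^{\bu})=\delta_{\bu}\cdot(a_{\bv},b_{\bv}+t),\qquad
\sigma(th^{\bu}+z^{\bu})=\sigma_1(h^{\bu})\cdot(a_{\bv},b_{\bv}+t).
\end{equation}
So $\Delta_t$ removes all the noise in \eqref{eq:Bans}, and $\Delta_t(Y_t)=a_{\bv}f^{\bv}(t)$. The user obtains $L+2$ values of $f^{\bv}$ and interpolates.

\textbf{Data Secrecy:} If any of the polynomials \eqref{eq:pi} and \eqref{eq:pibar} is nonzero, Lemma~\ref{lem:block}(a) applies. Suppose that all are zero. The coefficients of $t^2$ and $t$ in \eqref{eq:pi} give
\begin{equation}
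\sigma_0(x^{\bu})=0,\qquad\sigma_0(y^{\bu})=a_{\bv}\sigma_1(x^{\bu}).
\end{equation}
The coefficient of $t^2$ in \eqref{eq:pibar}, together with \eqref{eq:link}, gives $\sigma_0(y^{\bu})=a_{\bu}\sigma_1(x^{\bu})$. Thus $(a_{\bu}-a_{\bv})\sigma_1(x^{\bu})=0$. The labels are distinct, so $\sigma(x^{\bu})=(0,0)$ for every $\bu\ne\bv$. Now Lemma~\ref{lem:block}(b) applies.

\textbf{Privacy:} Let $|\mathcal S|\le N-2$, and choose two servers $n\ne m$ outside $\mathcal S$. Since $p>N$, the vectors $(1,n)$ and $(1,m)$ are linearly independent. So every assignment to the other $N-2$ coordinates extends in exactly one way to a vector with a prescribed value of $\sigma$. Consequently, each vector that the user draws is uniform on the coordinates in $\mathcal S$, even given all earlier draws. The queries seen by $\mathcal S$ are therefore jointly uniform.

5) \textbf{Analysis of Scheme C:} Fix $\bv$ and arbitrary queries, and let $x^{\bu}$, $y^\omega$ and $z^{\bu}$ denote the sums of the respective shares. Let $Y_t\in\F^{2N-1}$ collect the answers in block $t$, and define
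\begin{equation}
\Delta_t(P_1,\dots,P_N,B_2,\dots,B_N)=\sum_{n=1}^NP_n-\lambda_t\sum_{n=2}^NB_n .
\end{equation}
The masks $Z_{n,t}$ and $Z'_{n,t}$ are uniform on the subspace of dimension $2N-3$ where both sums vanish. For the vector that multiplies $S_t$, the two sums are $\lambda_t$ and $1$. These terms together are therefore uniform on $\ker\Delta_t$. So $Y_t$ has the form \eqref{eq:block}, with $\Delta_t(\mu^{\bu})=x^{\bu}$. The coefficients of $R_t^{\bu}$ and $\bar R_t^\omega$ in $\Delta_t(Y_t)$ have degree at most $e=1$:
\begin{align}
\pi^{\bu}(t)&=(u_1-v_1)x^{\bu}+t\Big(z^{\bu}-\gamma_\nu\sum_{n\ge2}x_n^{\bu}\Big),\label{eq:C1}\\
\bar\pi^\omega(t)&=\Big(\sum_kk\,x^{(k,\omega)}-v_1y^\omega\Big)+t(\gamma_\omega-\gamma_\nu)y^\omega.\label{eq:C2}
\end{align}

\textbf{Correctness:} For an honest user, $x^{\bu}=\delta_{\bu}$ and $y^\omega=\ind{\omega=\nu}$, and all coefficients in \eqref{eq:C1} and \eqref{eq:C2} vanish. Thus $\Delta_t(Y_t)=f^{\bv}(t)$ for all $t\in[L+1]$.

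\textbf{Data Secrecy:} By Lemma~\ref{lem:block}(a), we may assume that all these polynomials are zero. The constant term of \eqref{eq:C1} gives $x^{(k,\omega)}=0$ for $k\ne v_1$. Since $v_1\ne0$ in $\F$, the constant term of \eqref{eq:C2} then gives $x^{(v_1,\omega)}=y^\omega$. Its linear term gives $y^\omega=0$ for $\omega\ne\nu$. Hence $x^{\bu}=0$ for all $\bu\ne\bv$, and Lemma~\ref{lem:block}(b) applies.

\textbf{Privacy:} Consider all servers except Server $m$. Their shares $x_n^{\bu}$ and $z_n^{\bu}$ are jointly uniform and independent of the shares $y_n^\omega$. If $m\ge2$, their shares $y_n^\omega$ are uniform too. If $m=1$, the distribution of these shares depends only on $\nu$, which consists of the coalition's own attributes.

6) \textbf{The download region:} For $T\le N-2$, Scheme B has $D_n\le L+2$ for all $n$. Letting $L\to\infty$ and using Lemma~\ref{lem:single} proves (i).

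Let $T=N-1$. Scheme A shows that $(\frac32,\dots,\frac32)\in\mathcal D$. Scheme C has $D_1\le L+1$, and $D_n\le2(L+1)$ for $n\ge2$. So $(1,2,\dots,2)\in\mathcal D$, and by symmetry so are its permutations. These schemes can be run over one large prime field, on separate parts of the messages and with independent randomness. This preserves \eqref{eq:correct} and \eqref{eq:privacy}. It also preserves \eqref{eq:secrecy}, because for fixed queries and a fixed database the answers for different parts are independent. Hence $\mathcal D$ contains all convex combinations of these points.

Now let $d$ satisfy the inequalities in (ii), with $d_1$ its smallest coordinate. If $d_1\ge\frac32$, Scheme A suffices. Otherwise put $\theta=3-2d_1\in(0,1]$. Then $d$ is coordinatewise at least
\begin{equation}
(d_1,3-d_1,\dots,3-d_1)=\theta\,(1,2,\dots,2)+(1-\theta)\big(\tfrac32,\dots,\tfrac32\big),
\end{equation}
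so $d\in\mathcal D$. Lemmas~\ref{lem:single} and~\ref{lem:pair} give the reverse inclusion. Summing Lemma~\ref{lem:pair} over all pairs gives $D\ge3NL/2$, which Scheme A attains. This proves (ii).

\subsection{Proof of Theorem~\ref{thm:rand}}
The answers are functions of $\cC$ once the database and the queries are given. By Lemma~\ref{lem:single} and the chain rule,
\begin{align}
H(\cC)&\ge H(A_{-N}^{\bv}\mid\cW,Q^{\bv})=H(A_{-N}^{\bv}\mid Q^{\bv})\nonumber\\
&\ge\sum_{n=1}^{N-1}H(A_n^{\bv}\mid A_{-n}^{\bv},Q^{\bv})\ge(N-1)L .
\end{align}

For the construction, make two changes to Scheme B. First, take $e=6M$. Second, number the $2M$ symbols $R_t^{\bu},\bar R_t^{\bu}$ of a block by $i=0,\dots,2M-1$, and replace the $i$-th by $t^{3i}R_t$, where $R_t$ is a single uniform symbol. Correctness and privacy hold as before.

Let $\pi_i$ be the polynomials \eqref{eq:pi} and \eqref{eq:pibar} in the same order. Lemma~\ref{lem:block} now applies with the single polynomial $\sum_it^{3i}\pi_i(t)$, whose degree is less than $6M$. Each $\pi_i$ has degree at most two, so this polynomial is zero only if every $\pi_i$ is zero. The proof of secrecy is therefore unchanged.

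There are $L+6M$ blocks. Each uses $N-2$ random symbols for the $Z_{n,t}$, one for $S_t$ and one for $R_t$. The ramp codes use $6M^2$ more. This gives the stated values.

\subsection{Proof of Theorem~\ref{thm:res}}
1) \textbf{Converse:} Identify $[K]$ with $\mathbb Z_K$. Let $\bv^{n,j}$ be obtained from $\bv$ by adding $j$ to every coordinate except the $n$-th, and let $\Lambda_n(\bv)=\{\bv^{n,j}:j\in\mathbb Z_K\}$. For $j\ne0$, the vector $\bv^{n,j}$ agrees with $\bv$ only in coordinate $n$. So only Server $n$ can use its message when answering user $\bv$. Let $\Omega_n$ consist of $\cC$, $Q_n^{\bv}$ and the messages indexed outside $\Lambda_n(\bv)$, and put
\begin{equation}
\iota_n(\bv)=I(W^{\bv};A_n^{\bv}\mid\Omega_n).
\end{equation}

Let $\Omega$ consist of $\cC$, $Q^{\bv}$ and the messages indexed outside $\bigcup_n\Lambda_n(\bv)$. Given $\Omega$, the answer $A_n^{\bv}$ is a function of the messages indexed by $\Lambda_n(\bv)$. These sets meet only in $\bv$, so the answers are independent given $(\Omega,W^{\bv})$. Hence
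\begin{equation}\label{eq:iota}
L=I(W^{\bv};A^{\bv}\mid\Omega)\le\sum_nI(W^{\bv};A_n^{\bv}\mid\Omega)=\sum_n\iota_n(\bv).
\end{equation}
The last equality holds because $\Omega$ and $\Omega_n$ fix the same arguments of $A_n^{\bv}$, and both are independent of the remaining ones.

Next, $A_{-n}^{\bv}$ is a function of $(\Omega_n,W^{\bv},Q^{\bv})$. By \eqref{eq:single},
\begin{align}
D_n-L&\ge H(A_n^{\bv}\mid\Omega_n,W^{\bv},Q^{\bv})=I\big((W^{\bv^{n,j}})_{j\ne0};A_n^{\bv}\mid\Omega_n,W^{\bv}\big)\nonumber\\
&\ge\sum_{j\ne0}I(W^{\bv^{n,j}};A_n^{\bv}\mid\Omega_n)=\sum_{j\ne0}\iota_n(\bv^{n,j}).
\end{align}
The second inequality uses the independence of the messages. The last equality uses $\Lambda_n(\bv^{n,j})=\Lambda_n(\bv)$ and privacy at Server $n$. Now sum over $n$ and average over $\bv$. Each map $\bv\mapsto\bv^{n,j}$ is a bijection, so \eqref{eq:iota} gives $D-NL\ge(K-1)L$.

2) \textbf{Achievability for $N=2$:} No queries are needed. With uniform pads $S_1,\dots,S_K$, Server~$1$ sends $W^{(v_1,k)}+S_k$ for all $k$, and Server~$2$ sends $S_{v_2}$. This reveals exactly $W^{\bv}$, at rate $\frac1{K+1}\ge\frac1{2K}$.

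3) \textbf{Achievability for $N\ge3$:} Take $L=1$ and the labels of Section~\ref{sec:alg}. The user draws independent uniform polynomials $\alpha$ and $(\xi^{\bu})_{\bu}$ of degree at most one, subject to $\alpha(0)=a_{\bv}$ and $\xi^{\bu}(0)=\delta_{\bu}$. For $j=1,2,3$, Server $j$ receives $\alpha_j=\alpha(j)$ and all $\xi_j^{\bu}=\xi^{\bu}(j)$. The other queries are empty. Each query is uniform, so privacy holds.

For arbitrary queries, let $\chi\in\F^{2M+2}$ have the entries
\begin{gather}
\alpha_1-2\alpha_2+\alpha_3,\qquad 2\alpha_1-\alpha_2-\sum_nc_n(v_n),\qquad \xi_1^{\bu}-2\xi_2^{\bu}+\xi_3^{\bu},\label{eq:lin}\\
3(\alpha_1-a_{\bu})\xi_1^{\bu}-3(\alpha_2-a_{\bu})\xi_2^{\bu}+(\alpha_3-a_{\bu})\xi_3^{\bu},\label{eq:quad}
\end{gather}
where $\bu$ ranges over $[K]^N$. Every term is known to some server, so $\chi=\sum_n\chi_n$ with $\chi_n$ known to Server $n$.

Put $x^{\bu}=2\xi_1^{\bu}-\xi_2^{\bu}$. The entries \eqref{eq:lin} vanish exactly when the queries come from polynomials of degree at most one with $\alpha(0)=a_{\bv}$. In that case $\xi^{\bu}(0)=x^{\bu}$. Every polynomial $g$ of degree at most two has $g(0)=3g(1)-3g(2)+g(3)$, so \eqref{eq:quad} then equals $(a_{\bv}-a_{\bu})x^{\bu}$. Thus honest queries give $\chi=0$, and $\chi=0$ implies $x^{\bu}=0$ for all $\bu\ne\bv$.

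The servers share a uniform $R\in\F^{2M+2}$, uniform pads $S_{i,j}$ for $i,j\in[K]$, and additive shares $Z_1,\dots,Z_N$ of zero. Let $G_n=\langle\chi_n,R\rangle+Z_n$. Each Server $n\ge3$ returns $G_n$. For every $k\in[K]$, Servers $1$ and $2$ return, respectively,
\begin{equation}
G_1+S_{v_1,k}+2\sum_{\bu:\,u_1=v_1,\,u_2=k}\xi_1^{\bu}W^{\bu},\qquad
G_2-S_{k,v_2}-\sum_{\bu:\,u_1=k,\,u_2=v_2}\xi_2^{\bu}W^{\bu}.
\end{equation}
These servers are restricted, and they send $N+2K-2$ symbols in total.

The symbols of Server $1$ with $k\ne v_2$, and those of Server $2$ with $k\ne v_1$, carry pads that occur nowhere else. They are uniform and independent of the database and of the other symbols. Because of the $Z_n$, the remaining $N$ symbols are uniform subject to their sum, which is
\begin{equation}
\langle\chi,R\rangle+\sum_{\bu:\,u_1=v_1,\,u_2=v_2}x^{\bu}W^{\bu}.
\end{equation}
This sum is uniform if $\chi\ne0$, and it equals $x^{\bv}W^{\bv}$ if $\chi=0$. For an honest user it equals $W^{\bv}$. So secrecy and correctness hold, which completes the proof.

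\end{document}
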